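# Optimal Catoni-type M-estimator for Markov Chains with Infinite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We remove the independence assumption from the main theorem of Bhatt, Fang, Li and Samorodnitsky (2022) and determine the exact cost of doing so. Let $X_1,\dots,X_n$ be a function of a stationary Markov chain with absolute spectral gap at least $1-\lambda$. Suppose only that, for some $\varepsilon\in(0,1]$,

$$\mathbb E|X_1-\mu|^{1+\varepsilon}\le \upsilon_\varepsilon .$$

We construct an M-estimator that satisfies the bound known for independent data, with the same leading constant and with $n$ replaced by $n/J$. The factor $J=J(\varepsilon,\lambda)$ is given by a one-dimensional maximization and equals $1$ for independent data. A matching lower bound shows that no estimator has a smaller factor.

For finite variance, $J$ is the factor $(1+\lambda)/(1-\lambda)$ suggested by the central limit theorem. For $\varepsilon<1$ and $\lambda>0$ it is strictly smaller. This gain requires the time order of the data: among permutation-invariant estimators, the optimal factor is exactly $(1+\lambda)/(1-\lambda)$ for every $\varepsilon$.

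## 1. Introduction

Reinforcement learning and Markov chain Monte Carlo both require accurate estimates of a mean from a single correlated trajectory. As with independent data, the goal is an estimator $\widehat\mu$ for which $\mathbb P\{|\widehat\mu-\mu|>\varrho\}\le\delta$ holds with a radius $\varrho=\varrho(n,\delta)$ as small as possible. Throughout, we write

$$p=1+\varepsilon,\qquad q=\frac{1+\varepsilon}{\varepsilon},\qquad \sigma=\upsilon_\varepsilon^{1/p},\qquad t=\frac{\log(2/\delta)}{n}.$$

### 1.1. Estimators for Independent Data

For i.i.d. data with finite variance, Catoni (2012) obtained the radius $(\sqrt2+o(1))\sigma\sqrt t$. Bhatt et al. (2022, Theorem 3.2) extended this to $\varepsilon\in(0,1]$. As $t\to0$, their bound becomes

$$\varrho=(1+o(1))L_\varepsilon\,\sigma\,t^{1/q},\qquad L_\varepsilon=p^{1/2}(1-\varepsilon)^{1/p-1/2}, \tag{1}$$

with $0^0=1$. Van Parys and Zwart (2026) proved that $L_\varepsilon$ is optimal at high confidence. The leading term of (1) therefore cannot be improved, and we turn to its hypotheses.

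### 1.2. Estimators for Dependent Data

Both of the latter papers allow martingale data, meaning that $\mathbb E[X_i\mid X_1,\dots,X_{i-1}]=\mu$. This excludes any serial correlation. We work instead under the following assumption.

**Assumption M.** We have $X_i=f(Y_i)$, where $(Y_i)$ is a stationary Markov chain with invariant law $\pi$ and transition operator $P$. For some $\lambda\in[0,1)$,

$$\|Pg\|_{L^2(\pi)}\le\lambda\|g\|_{L^2(\pi)}\quad\text{whenever }\textstyle\int g\,d\pi=0 .$$

Moreover, $\mathbb EX_1=\mu$ and $\mathbb E|X_1-\mu|^p\le\sigma^p$.

The state space is arbitrary and the chain need not be reversible. The estimator sees only the $X_i$ and knows only $\varepsilon,\sigma,\lambda$. The case $\lambda=0$ is exactly the i.i.d. case. We put

$$\gamma=1-\lambda,\qquad s=\frac t\gamma,\qquad J_+=\frac{1+\lambda}{1-\lambda}.$$

Here $J_+$ is the largest factor by which the dependence can inflate the asymptotic variance of an average. It is natural to guess that the optimal radius is (1) with $t$ replaced by $J_+t$. For $\lambda>0$, this guess turns out to be correct only when $\varepsilon=1$.

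### 1.3. Main Contributions

(i) We construct a block M-estimator with radius $(1+O(s^\kappa))L_\varepsilon\sigma(Jt)^{1/q}$, where $\kappa>0$ (Theorem 3.2). The bound is non-asymptotic and uniform in $\lambda$. For $\varepsilon<1$ and $\lambda>0$ we have $1/\gamma<J<J_+$.

(ii) We prove that this leading constant is minimax for every $\varepsilon$ and $\lambda$ (Theorem 4.1). The lower bound holds even when the observations themselves form a finite reversible chain.

(iii) We determine the minimax constant among permutation-invariant estimators, for which $J_+$ replaces $J$ (Theorems 3.4 and 4.2). The upper bound is fully explicit, and at $\lambda=0$ its radius is smaller than that of Bhatt et al. (2022, Theorem 3.2).

### 1.4. Overview of Previous Work

Devroye et al. (2016) proved that the order $t^{1/q}$ cannot be improved. Catoni-type influence functions for infinite variance appear in Lee et al. (2020), Chen et al. (2021) and Bhatt et al. (2022). Van Parys and Zwart (2026) derive such functions by convex duality and prove optimality with a pair of three-point laws. Our lower bound extends this three-point construction to runs of outliers.

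León and Perron (2004) bounded exponential moments of reversible chains by comparison with a chain that either stays in place or resamples from $\pi$. Miasojedow (2014) and Fan et al. (2021) extended the method to general chains. Our Lemma A.1 is a form of their comparison. The closest statistical result we know is that of Fan et al. (2022). They analyze Huber regression with heavy-tailed errors under a spectral gap, and obtain rates with a discounted sample size but without sharp constants.

Blocking is a classical device for dependent data, and the description of dependent extremes through clusters is also well established (Davis and Hsing, 1995). To our knowledge, the block statistic below and the exact minimax constants are new.

## 2. Key Ideas from Independent Data (Bhatt et al., 2022)

We first isolate the three facts behind (1). Let

$$C_\varepsilon=\varepsilon^{\varepsilon}(1-\varepsilon)^{(1-\varepsilon)/2}p^{-p/2},\qquad g_\varepsilon(x)=x+C_\varepsilon|x|^p .$$

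(`Fact 1`) By Bhatt et al. (2022, Lemma 3.1), $C_\varepsilon$ is the smallest coefficient for which

$$(1+g_\varepsilon(x))(1+g_\varepsilon(-x))\ge1\quad\text{for all }x. \tag{2}$$

Both factors are then positive, and there is an odd increasing $\psi$ with $e^{\psi}\le1+g_\varepsilon$.

(`Fact 2`) By independence, the exponential moment of $\sum_i\psi(\alpha(X_i-\theta))$ is a product of one-dimensional expectations.

(`Fact 3`) To leading order, a coefficient $C$ gives the radius

$$\min_{\alpha>0}\Big\{C\alpha^\varepsilon\sigma^p+\frac t\alpha\Big\}=q(\varepsilon C)^{1/p}\sigma t^{1/q}, \tag{3}$$

and $q(\varepsilon C_\varepsilon)^{1/p}=L_\varepsilon$.

Under Assumption M, `Fact 2` fails. An outlier may persist for $k$ steps, and it then multiplies the exponential moment by $e^{k\psi}$. We will add up nearby observations of the same sign *before* taking the logarithm. A run then contributes a factor that is only linear in $k$. This calls for a new version of `Fact 1`.

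## 3. Catoni's M-estimator for Markov Chains

Let $K$ be geometric, with $\mathbb P\{K=k\}=\gamma\lambda^{k-1}$ for $k\ge1$. For $a\ge0$, define

$$\Gamma(a)=\gamma\,\mathbb E\frac{aK}{1+aK}=\gamma\int_0^\infty e^{-u}\,\frac{1-e^{-ua}}{1-\lambda e^{-ua}}\,du . \tag{4}$$

The second form follows from $y/(1+y)=\int_0^\infty e^{-u}(1-e^{-uy})\,du$.

**Lemma 3.1.** *For $C>0$, the inequality $\Gamma(x+Cx^p)\ge x-Cx^p$ holds for all $x\ge0$ if and only if*

$$C\ge C_{\varepsilon,\lambda}:=2^{\varepsilon}\sup_{a>0}\frac{a-\Gamma(a)}{(a+\Gamma(a))^{p}} . \tag{5}$$

**Remark 1.** At $\lambda=0$ we have $\Gamma(a)=a/(1+a)$, and the inequality of the lemma is (2). Thus $C_{\varepsilon,0}=C_\varepsilon$. From now on we set

$$C=C_{\varepsilon,\lambda},\qquad J=J(\varepsilon,\lambda)=(C_{\varepsilon,\lambda}/C_\varepsilon)^{1/\varepsilon}.$$

We now define the estimator for $\varepsilon<1$. Put $x_*=(pC)^{-1/\varepsilon}$ and

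$$\varphi(x)=\bar x+C\bar x^{\,p},\qquad \bar x=\min\{\max\{x,0\},x_*\}.$$

Choose

$$\alpha=\frac1\sigma\Big(\frac{t}{\varepsilon C}\Big)^{1/p},\qquad m=\Big\lceil \frac{s^{1/2-1/p}}{\gamma}\Big\rceil .$$

Divide the sample into $B=\lfloor n/m\rfloor$ consecutive blocks $I_1,\dots,I_B$ of length $m$, and discard the remainder. Let $\widehat\mu$ be the smallest solution of

$$r_n(\theta):=\sum_{j=1}^{B}\log\frac{1+\sum_{i\in I_j}\varphi(\alpha(X_i-\theta))}{1+\sum_{i\in I_j}\varphi(\alpha(\theta-X_i))}=0. \tag{6}$$

The function $r_n$ is continuous, non-increasing and changes sign, so $\widehat\mu$ can be found by bisection.

**Theorem 3.2** (Main Result)**.** *Let $\varepsilon\in(0,1)$ and $\kappa=\min\{1/q,\ 1/p-1/2\}$. There are $s_0,c_0>0$, depending only on $\varepsilon$, with the following property. Suppose that Assumption M holds, $\delta\in(0,1)$ and $s\le s_0$. Then, with probability at least $1-\delta$,*

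$$|\widehat\mu-\mu|<(1+c_0s^\kappa)\,L_\varepsilon\,\upsilon_\varepsilon^{1/(1+\varepsilon)}\left(\frac{J(\varepsilon,\lambda)\log(2/\delta)}{n}\right)^{\frac{\varepsilon}{1+\varepsilon}}. \tag{7}$$

*For $\varepsilon=1$, the same conclusion holds with $\kappa=1/2$ for the estimator of Theorem 3.4.*

The proof treats the two sides of the fraction in (6) differently. The numerator is linear, so its expectation is unaffected by dependence. The reciprocal of the denominator is a mixture of products $\prod_i e^{-u\varphi(\alpha(\theta-X_i))}$, to which a spectral comparison applies. This is where $\Gamma$ enters. A perturbation argument then shows that the interaction between blocks is of lower order.

### 3.1. Comparison with known bounds

**Proposition 3.3.** *For all $\varepsilon\in(0,1]$ and $\lambda\in[0,1)$,*

$$\frac1{1-\lambda}\le J(\varepsilon,\lambda)\le\frac{1+\lambda}{1-\lambda}.$$

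*The upper bound is an equality when $\varepsilon=1$. Both inequalities are strict when $\varepsilon<1$ and $\lambda>0$.*

Thus (7) reduces to (1) for independent data. For finite variance it gives the Gaussian radius $\sigma\sqrt{2J_+t}$ to leading order. In all remaining cases it is better than the central limit theorem would suggest.

As a numerical illustration, evaluating (5) at $\varepsilon=1/2$ with $\lambda$ close to $1$ gives $J\approx1.38/\gamma$, whereas $J_+\approx2/\gamma$. This is a saving of about 30% in sample size.

### 3.2. Order-independent estimator

An ordinary M-estimator reaches the factor $J_+$, provided its influence function is adjusted to $\lambda$.

**Theorem 3.4.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and suppose that Assumption M holds. Put*

$$\lambda'=\lambda e^t,\qquad \bar t=\frac{(1+\lambda')(1-e^{-t})}{1-\lambda},\qquad \rho=L_\varepsilon\bar t^{\,1/q},$$

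*and assume that $\lambda'<1$ and $\rho<1$. Let $\widetilde\mu$ solve $\sum_i\psi(\widetilde\alpha(X_i-\widetilde\mu))=0$, where*

$$\psi(x)=\operatorname{sign}(x)\log\frac{1+\lambda'+g_\varepsilon(|x|)}{1+\lambda'+\lambda'g_\varepsilon(|x|)},\qquad \widetilde\alpha=\frac{1-\rho}{\sigma}\Big(\frac{\bar t}{\varepsilon C_\varepsilon}\Big)^{1/p}.$$

*Then, with probability at least $1-\delta$,*

$$|\widetilde\mu-\mu|<\frac{\sigma\rho}{1-\rho}. \tag{8}$$

We have $\bar t\le e^sJ_+t$ and $J_+t\le2s$. Also $\lambda'\le e^{t-\gamma}<1$ whenever $s<1$. For small $s$ the theorem therefore applies, and its radius is at most

$$(1+O(s^{1/q}))\,L_\varepsilon\sigma(J_+t)^{1/q}. \tag{9}$$

#### 3.2.1. Comparison with Bhatt et al. (2022) for $\lambda=0$

Let $z$ be the radius in their Theorem 3.2, for any admissible values of its parameters $h,\tau$, and let $\alpha_0$ be their scale parameter. Their proof shows that

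$$z\ge C_\varepsilon\alpha_0^\varepsilon\big(h^{-\varepsilon}\sigma^p+(1-h)^{-\varepsilon}z^p\big)+t/\alpha_0 .$$

By convexity, the expression in parentheses is at least $(\sigma+z)^p$. Hence (3) gives $z\ge L_\varepsilon t^{1/q}(\sigma+z)$.

At $\lambda=0$ we have $\bar t=1-e^{-t}<t$. So Theorem 3.4 applies whenever their theorem does, and the radius in (8) is strictly smaller. For independent data this gain is of lower order, and we claim no improvement there over the optimized bound of van Parys and Zwart (2026).

## 4. Lower Bounds

Let $\varrho^*$ be the infimum of all $\varrho$ for which some estimator satisfies $\mathbb P\{|\widehat\mu-\mu|>\varrho\}\le\delta$ under every model obeying Assumption M. Define $\varrho^*_{\rm sym}$ in the same way, allowing only estimators that are invariant under permutations of the sample.

**Theorem 4.1** (Minimax Constant)**.** *Fix $\varepsilon\in(0,1]$. Along any sequence of triples $(n,\delta,\lambda)$ with $\delta\to0$ and $s\to0$,*

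$$\varrho^*=(1+o(1))\,L_\varepsilon\,\sigma\,\big(J(\varepsilon,\lambda)\,t\big)^{1/q}.$$

*This remains true if $(X_i)$ is itself required to be a reversible Markov chain with finitely many states.*

**Theorem 4.2** (Permutation-Invariant Estimators)**.** *Fix $\varepsilon\in(0,1]$ and $\lambda\in[0,1)$. As $\delta\to0$ and $t\to0$,*

$$\varrho^*_{\rm sym}=(1+o(1))\,L_\varepsilon\,\sigma\,(J_+t)^{1/q}.$$

Consequently, when $\varepsilon<1$ and $\lambda>0$, no choice of influence function makes the usual Catoni estimator minimax. The same is true of Huber's estimator and the trimmed mean.

## 5. Extension to Non-stationary Chains

Stationarity can be replaced by a short burn-in period.

**Proposition 5.1.** *Let $P$, $\pi$ and $f$ be as in Assumption M, but let $Y_1$ have density $\phi$ with respect to $\pi$. Put $\chi=\|\phi-1\|_{L^2(\pi)}$. Discard the first $n_0\ge\gamma^{-1}\log(\chi/\sqrt\delta)$ observations and use the next $n$. Then (7) and (8) each hold, under their respective conditions, with probability at least $1-2\delta$.*

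For bounded $\chi$, one can take $n_0=\lceil O(sn)\rceil$. The leading constant at high confidence is therefore unchanged.

## 6. Conclusion & Future Work

We found the minimax constant for high-confidence mean estimation under a $(1+\varepsilon)$-th moment bound and a spectral gap. With infinite variance, the effective sample size depends on both $\varepsilon$ and $\lambda$, and an optimal estimator must use the order of the observations. Our estimators require $\varepsilon$, $\upsilon_\varepsilon$ and an upper bound on $\lambda$. The sharp cost of adapting to these parameters for dependent data, and the correct second-order term in (7), remain to be determined.

## A. Proofs

Unless indicated otherwise, norms and inner products are those of $L^2(\pi)$. For a function $w$ on the state space, $\mathbb Ew$ denotes $\int w\,d\pi$.

### Proof of Lemma 3.1

The map $a\mapsto x=(a+\Gamma(a))/2$ is an increasing bijection of $[0,\infty)$. With $y_0=(a-\Gamma(a))/2\ge0$, we have $\Gamma(x+y_0)=x-y_0$. The function $y\mapsto\Gamma(x+y)-x+y$ is strictly increasing. So the stated inequality holds at $x$ exactly when $Cx^p\ge y_0$. Taking the supremum over $a$ gives (5). □

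### Proof of Proposition 3.3

We have $\gamma\mathbb EK=1$ and $\gamma\mathbb EK^2=J_+$. Jensen's inequality gives

$$\frac{a}{1+J_+a}\le\Gamma(a)\le\frac a{1+a/\gamma}. \tag{10}$$

For the left inequality, apply it to $k\mapsto1/(1+ak)$ under the size-biased law $\gamma k\,\mathbb P\{K=k\}$. For the right one, apply it to $k\mapsto ak/(1+ak)$. Both are strict if $a,\lambda>0$.

The ratio in (5) is strictly decreasing in the value of $\Gamma(a)$. If $\Gamma(a)$ is replaced by $a/(1+ca)$, then rescaling $a$ and using Remark 1 shows that the right side of (5) equals $c^\varepsilon C_\varepsilon$. This proves both bounds.

For $\varepsilon<1$, each of the three ratios tends to zero as $a\to0$ and as $a\to\infty$. The suprema are therefore attained, which gives strictness.

For $\varepsilon=1$, letting $a\to0$ in (5) gives $C_{1,\lambda}\ge J_+/2=J_+C_1$. □

### A spectral comparison

The next lemma follows the method of León and Perron (2004) and Fan et al. (2021).

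**Lemma A.1.** *Let $(Y_i)$ be as in Assumption M.*

(a) *If $w\ge0$, $\lambda w<r$ pointwise, and $\mathbb E\dfrac{\gamma w}{r-\lambda w}\le1$, then $\mathbb E\prod_{i=1}^nw(Y_i)\le r^n$.*

(b) *If $0<w\le1$ and $d=\gamma\,\mathbb E\dfrac{1-w}{1-\lambda w}$, then $\mathbb E\prod_{i=1}^nw(Y_i)\le(1-d)^n$.*

*Proof.* (a) For $\lambda=0$ this follows from independence. Let $\lambda>0$, so that $w$ is bounded.

Let $S$ and $Q$ act as the identity on constants. On centered functions, let them act as $\sqrt\lambda\,I$ and $P/\lambda$, respectively. Then $P=SQS$ and $\|Q\|\le1$. Writing $D_w$ for multiplication by $w$,

$$\mathbb E\prod_{i=1}^nw(Y_i)=\langle1,SD_wS\,(QSD_wS)^{n-1}1\rangle\le\|SD_w^{1/2}\|^{2n}.$$

For any $g\in L^2(\pi)$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}\|SD_w^{1/2}g\|^2&=\lambda\mathbb E[wg^2]+\gamma\big(\mathbb E[\sqrt w\,g]\big)^2\\&\le\lambda\mathbb E[wg^2]+\mathbb E\Big[\frac{\gamma w}{r-\lambda w}\Big]\,\mathbb E[(r-\lambda w)g^2]\le r\|g\|^2 .\end{aligned}$$

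(b) Since $d<\gamma$, the number $r=1-d$ exceeds $\lambda$. Moreover,

$$\frac{1-\lambda w}{r-\lambda w}\le\frac{\gamma}{\gamma-d},\qquad \mathbb E\frac{\gamma w}{1-\lambda w}=1-\frac d\gamma .$$

Together these verify the condition of (a). □

### Proof of Theorem 3.4

Let $z=\sigma\rho/(1-\rho)$ and $x=\widetilde\alpha(f-\mu-z)$. Then $\widetilde\alpha z=q\bar t$ and $C_\varepsilon\widetilde\alpha^p(\sigma+z)^p=\bar t/\varepsilon$. By Minkowski's inequality,

$$\mathbb Eg_\varepsilon(x)\le-q\bar t+\bar t/\varepsilon=-\bar t .$$

Define the functions $A=g_\varepsilon/(1+\lambda')$ and $w=(1+A)/(1+\lambda'A)$ on $\mathbb R$. Since $A>-1$, we have $w>0$. After clearing denominators, $w(y)w(-y)\ge1$ is equivalent to (2). Since $\psi$ is odd and equals $\log w$ on $[0,\infty)$, it follows that $e^\psi\le w$.

Take $r=e^{-t}$. Then $r-\lambda w=r(1-\lambda')/(1+\lambda'A)>0$, and

$$\mathbb E\frac{\gamma w(x)}{r-\lambda w(x)}=\frac{\gamma(1+\mathbb EA(x))}{e^{-t}-\lambda}\le\frac{\gamma-(1-e^{-t})}{e^{-t}-\lambda}=1 .$$

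The function $\psi$ is continuous and strictly increasing. Markov's inequality and Lemma A.1(a) therefore give

$$\mathbb P\{\widetilde\mu\ge\mu+z\}=\mathbb P\Big\{\sum_i\psi(x(Y_i))\ge0\Big\}\le e^{-nt}=\delta/2 .$$

The lower tail follows by replacing $f$ with $-f$. □

### Proof of Theorem 3.2

For $\varepsilon=1$, combine (9) with Proposition 3.3. Now let $\varepsilon<1$. All implied constants below depend only on $\varepsilon$, and $s$ is small.

Fix $\zeta\in[0,1]$ and put

$$z=(1+\zeta)L_\varepsilon\sigma(Jt)^{1/q},\qquad x=\alpha(f-\mu-z),\qquad b_\pm=\varphi(\pm x),\qquad b=b_++b_- .$$

*Step 1: scales.* Proposition 3.3 gives

$$C\asymp\gamma^{-\varepsilon},\qquad x_*\asymp\gamma,\qquad \alpha\sigma\asymp\gamma s^{1/p},\qquad z/\sigma=O(s^{1/q}).$$

Hence $\mathbb E|x|^p\le\alpha^p(\sigma+z)^p=O(\gamma^ps)$. Since $b\le2\min\{|x|,x_*\}$,

$$\|b\|_\infty=O(\gamma),\qquad \mathbb Eb=O(\gamma s^{1/p}),\qquad \|b\|^2\le4x_*^{2-p}\,\mathbb E|x|^p=O(\gamma^2s).$$

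Let $M=s^{1/2-1/p}$, so that $M\le\gamma m\le2M$. Then

$$\beta:=m\,\mathbb Eb+\|b\|/\gamma=O(\sqrt s). \tag{11}$$

We also have $\alpha z=(1+\zeta)qt$ and $C\alpha^p\sigma^p=(q-1)t$. Therefore

$$\mathbb Ex+C\,\mathbb E|x|^p\le-t\big(1+q\zeta-O(s^{1/q})\big). \tag{12}$$

*Step 2: one block.* Put $A_\pm=\sum_{i=1}^mb_\pm(Y_i)$. Then

$$\frac{1+A_+}{1+A_-}\le F:=A_++\frac1{1+A_-},\qquad |F-1|\le\sum_{i=1}^mb(Y_i). \tag{13}$$

For $u>0$, apply Lemma A.1(b) to $w=e^{-ub_-}$, and denote the resulting constant by $d(u)$. We have $d(u)\le\mathbb E(1-w)\le u\,\mathbb Eb$, so

$$\mathbb Ee^{-uA_-}\le(1-d(u))^m\le1-m\,d(u)+\tfrac12u^2(m\mathbb Eb)^2 .$$

Integrating against $e^{-u}du$ and using (4) gives

$$\mathbb E\frac1{1+A_-}\le1-m\,\mathbb E\Gamma(b_-)+\beta^2 .$$

The point $x_*$ maximizes $y-Cy^p$ over $y\ge0$. So Lemma 3.1 implies $\Gamma(\varphi(y))\ge y-Cy^p$ for all $y\ge0$. Together with $\varphi(y)\le y+Cy^p$ for $y\ge0$, this gives $b_+-\Gamma(b_-)\le x+C|x|^p$ pointwise. Hence

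$$\mathbb EF\le1+m\big(\mathbb Ex+C\,\mathbb E|x|^p\big)+\beta^2 . \tag{14}$$

*Step 3: interaction between blocks.* Define the bounded operator

$$(Th)(y)=\mathbb E[F\,h(Y_m)\mid Y_1=y].$$

By (13), the Markov property and $\|P\|\le1$,

$$\mathbb Ee^{r_n(\mu+z)}\le\langle1,T(PT)^{B-1}1\rangle\le\|T\|^B . \tag{15}$$

For unit vectors $g$ and $h$, the second part of (13) gives

$$|\langle g,(T-P^{m-1})h\rangle|\le\sum_{i=1}^m\big\langle (P^*)^{i-1}|g|,\ b\,P^{m-i}|h|\big\rangle .$$

Here $(P^*)^{i-1}|g|$ is a constant in $[0,1]$ plus a centered function of norm at most $\lambda^{i-1}$. The same holds for $P^{m-i}|h|$, with $\lambda^{m-i}$. Expanding, the sum is at most

$$m\,\mathbb Eb+2\|b\|/\gamma+m\lambda^{m-1}\|b\|_\infty .$$

If $g=1$ or $h=1$, one of the centered parts vanishes and the sum is at most $\beta$.

Decompose $L^2(\pi)$ into constants and centered functions. The operator $P^{m-1}$ is block diagonal for this decomposition. For small $s$, the blocks of $T$ therefore satisfy the following bounds:

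- The entry on constants is $\mathbb EF\ge1-\beta\ge3/4$.
- Both off-diagonal blocks have norm at most $\beta$.
- The block on centered functions has norm at most $2\beta+\lambda^{m-1}(1+m\|b\|_\infty)\le1/4$.

The last inequality uses $\lambda^{m-1}\le e^{1-M}$ and $m\|b\|_\infty=O(M)$, together with $M\to\infty$ as $s\to0$. It follows that

$$\|T\|\le\left\|\begin{pmatrix}\mathbb EF&\beta\\ \beta&1/4\end{pmatrix}\right\|\le\mathbb EF+\frac{\beta^2}{\mathbb EF-1/4}\le\mathbb EF+2\beta^2 . \tag{16}$$

*Step 4: conclusion.* By (11), $\beta^2/m=O(t/M)=O(ts^\kappa)$. Combining (12) with (14)–(16), we find $c_1>0$, depending only on $\varepsilon$, such that

$$\log\mathbb Ee^{r_n(\mu+z)}\le-Bmt\,(1+q\zeta-c_1s^\kappa).$$

Next, $m/n\le2Ms/\log2\le3s^\kappa$, so $Bm\ge n(1-3s^\kappa)$.

Choose $\zeta=(c_1+6)s^\kappa$, and take $s_0$ small enough that $\zeta\le1$. Then $s^\kappa\le1/6$, so $(1-3s^\kappa)(1+6s^\kappa)\ge1$. Consequently,

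$$\mathbb P\{\widehat\mu\ge\mu+z\}\le\mathbb P\{r_n(\mu+z)\ge0\}\le e^{-nt}=\delta/2 .$$

Applying the argument to $-f$ gives $\mathbb P\{r_n(\mu-z)\le0\}\le\delta/2$, which controls the lower tail. □

### Proof of Theorem 4.1

The upper bound is Theorem 3.2. For the lower bound we construct a chain that is hard to distinguish from its mirror image.

*Step 1: run lengths.* For $a>0$ and $k\ge1$, put

$$W_k=\gamma^2\lambda^{k-1},\qquad U_k=\frac{W_k}{(1+ak)^2}.$$

By (4),

$$\sum_kkW_k=1,\qquad \sum_kkU_k=\Gamma'(a),\qquad H:=\sum_k\big(\sqrt{W_k}-\sqrt{U_k}\big)^2=\Gamma(a)-a\Gamma'(a).$$

Define

$$\ell(a)=\frac{1-\Gamma'(a)}{(1+\Gamma'(a))^{1/p}H^{1/q}} .$$

We claim that $a$ can be chosen so that

$$\ell(a)=(1+o(1))L_\varepsilon J^{1/q}\qquad\text{and}\qquad t/H\to0. \tag{17}$$

For $\varepsilon<1$, take a maximizer $a$ in (5) and put $x=(a+\Gamma(a))/2$. Then $a=x+Cx^p$ and $\Gamma(a)=x-Cx^p$. The first-order condition is

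$$1-\Gamma'(a)=pCx^\varepsilon(1+\Gamma'(a)).$$

It follows that $H=\varepsilon Cx^p(1+\Gamma'(a))$, and hence

$$\ell(a)=q(\varepsilon C)^{1/p}=L_\varepsilon J^{1/q}.$$

By (10), $a-\Gamma(a)\le J_+a^2$, so

$$\gamma^{-\varepsilon}C_\varepsilon\le C\le2^\varepsilon J_+a^{1-\varepsilon}.$$

Thus $a\gtrsim\gamma$, with a constant depending only on $\varepsilon$. Therefore $H\ge\varepsilon C(a/2)^p\gtrsim\gamma$ and $t/H=O(s)$.

For $\varepsilon=1$, take $a=\gamma s^{1/4}$. Using $\sum_kk^2W_k=J_+$ and $\sum_kk^3W_k\le6/\gamma^2$, we obtain

$$1-\Gamma'(a)=2aJ_+(1+O(s^{1/4})),\qquad H=a^2J_+(1+O(s^{1/4})).$$

So $\ell(a)=(1+o(1))\sqrt{2J_+}$ and $t/H=O(\sqrt s)$. This proves (17).

*Step 2: the chain.* Given a law $\nu$ and holding probabilities $h(y)\in[0,\lambda]$, consider the kernel

$$P(y,\cdot)=h(y)\delta_y+(1-h(y))\nu. \tag{18}$$

It is reversible with respect to

$$d\pi=\frac{d\nu}{N(1-h)},\qquad N=\int\frac{d\nu}{1-h}.$$

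Its Dirichlet form is

$$\langle g,(I-P)g\rangle=N^{-1}\operatorname{Var}_\nu(g)=\min_{v\in\mathbb R}\int(1-h)(g-v)^2\,d\pi .$$

This lies between $\gamma\operatorname{Var}_\pi(g)$ and $\operatorname{Var}_\pi(g)$. Hence $0\le P\le\lambda I$ on centered functions, and the gap condition of Assumption M holds.

Fix $\xi\in(0,1)$, and put $t'=(1-\xi)t$ and $c=t'/H$. By (17), $c\to0$. Take the states $0$, $+$ and $(-,u)$ for $u>0$, with

$$h(0)=0,\qquad h(+)=\lambda,\qquad h(-,u)=\lambda e^{-au}.$$

Set

$$\nu(+)=c\gamma,\qquad \nu(-,du)=c\gamma^2\,\frac{ue^{-(1+a)u}}{1-\lambda e^{-au}}\,du,$$

and put the remaining mass at $0$.

Call the period between successive draws from $\nu$ a *run*. If the chain starts from $\nu$, the pairs (sign, length) of the runs are i.i.d., with law

$$\mathsf P(+,k)=cW_k,\qquad \mathsf P(-,k)=cU_k,\qquad \mathsf P(0,1)=1-c\sum_k(W_k+U_k).$$

Here we used $\int_0^\infty ue^{-(1+ak)u}du=(1+ak)^{-2}$. Note that $\mathsf P(0,1)\ge1-2c$. The mean run length is $N\in[1,1+2c]$.

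Let $f_0$ be the multiple of the sign of the state that has $\mathbb E|f_0|^p=1$ and positive mean. Under $\pi$, the signs $+$ and $-$ have probabilities $c/N$ and $c\Gamma'(a)/N$. Hence

$$\mu_0:=\mathbb Ef_0=\ell(a)(t'/N)^{1/q}\to0 .$$

By Minkowski's inequality, $f=\sigma f_0/(1+\mu_0)$ and $-f$ both satisfy the moment condition. Their means are $\pm\Delta$, where

$$\Delta=(1+o(1))(1-\xi)^{1/q}L_\varepsilon\sigma(Jt)^{1/q}. \tag{19}$$

*Step 3: testing $f$ against $-f$.* Let $\mathsf Q$ be the mirror image of $\mathsf P$. When the chain starts from $\nu$, the sample is a function of the signs and lengths of the first $n$ runs. Also $\pi\ge\nu/N$. So under stationarity, the two error probabilities of any test, randomized or not, sum to at least

$$N^{-1}\sum\min\{\mathsf P^{\otimes n},\mathsf Q^{\otimes n}\}.$$

The Hellinger affinity is $\sum\sqrt{\mathsf P\mathsf Q}=1-cH=1-t'$. Let

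$$\mathsf R=\frac{\sqrt{\mathsf P\mathsf Q}}{1-t'},\qquad \Lambda=\frac12\log\frac{\mathsf P^{\otimes n}}{\mathsf Q^{\otimes n}}.$$

Under $\mathsf R^{\otimes n}$, the variable $\Lambda$ is a sum of $n$ i.i.d. symmetric terms. Each has second moment

$$\frac{2c}{1-t'}\sum_k\sqrt{W_kU_k}\,\log^2(1+ak)\le\frac{2cH}{1-t'}=\frac{2t'}{1-t'},$$

where we used $y^2\le e^y+e^{-y}-2$. By Jensen's inequality,

$$\sum\min\{\mathsf P^{\otimes n},\mathsf Q^{\otimes n}\}=(1-t')^n\,\mathbb E_{\mathsf R^{\otimes n}}e^{-|\Lambda|}\ge(1-t')^n\exp\Big(-\sqrt{\frac{2nt'}{1-t'}}\Big).$$

The right side equals $(\delta/2)^{1-\xi+o(1)}$, so the two error probabilities eventually sum to more than $2\delta$.

Apply this to the test given by the sign of an estimator. Under one of the two models, the estimator errs by at least $\Delta$ with probability greater than $\delta$. Hence $\varrho^*\ge\Delta$, and letting $\xi\downarrow0$ in (19) proves the lower bound.

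*Step 4: fully observed finite chains.* Fix a term of the sequence for which the two error probabilities sum to more than $2\delta$. Multiply $f$ by $1-\xi$, so that the moment inequality is strict.

Round $h$ down to a finite grid and merge states with equal values of $(f,h)$. This gives a finite chain of the form (18). As the mesh tends to zero, the law of the sample converges in total variation. Since $f$ takes three values, the mean and the moment converge as well.

Now adjoin to the state i.i.d. labels $V_i$, uniform on $\{1,\dots,R\}$. This preserves reversibility and the gap condition. Put

$$X_i'=X_i+\eta\,\Xi(Y_i,V_i),$$

where $\Xi$ is a table of independent uniform variables on $[0,1]$.

For almost every table, $X_i'$ determines $(Y_i,V_i)$. So $(X_i')$ is itself a finite reversible chain. Its mean and its centered $L^p$ norm differ from those of $X_i$ by at most $\eta$.

Unless two labels coincide, the sample uses distinct entries of the table. Averaged over the table, its law is therefore within $n^2/R$ in total variation of the law of $(X_i)$ plus independent noise. Such noise cannot help a test.

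Thus, for a fine grid, small $\eta$ and large $R$, the error probabilities of any test still sum to more than $2\delta$ on average, and hence for some table. Letting $\eta/\Delta\to0$ and then $\xi\downarrow0$ gives the same lower bound. □

### Proof of Theorem 4.2

The upper bound is (9). For $\lambda=0$, the lower bound follows from Theorem 4.1. Let $\lambda>0$, fix $a>0$ and $\xi\in(0,1)$, and put

$$\omega=(1+a)^{-2},\qquad t'=(1-\xi)t,\qquad c=\frac{J_+t'}{(1-\sqrt\omega)^2}.$$

Then $c\to0$ and $nc\to\infty$.

Use the chain (18) on $\{0,+,-\}$, with $h(0)=0$, $h(\pm)=\lambda$, $\nu(+)=c\gamma$ and $\nu(-)=c\gamma\omega$. Scale $f$ as in the preceding proof. The means of $\pm f$ are then $\pm\Delta$, with

$$\Delta=(1+o(1))\,\sigma\,\ell_0(a)(J_+t')^{1/q},\qquad \ell_0(a)=\frac{1-\omega}{(1+\omega)^{1/p}(1-\sqrt\omega)^{2/q}} .$$

The function $\ell_0$ is the function $\ell$ for $\lambda=0$. By (17), $\sup_a\ell_0(a)\ge L_\varepsilon$.

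Let $\mathcal B$ be the event that the sample has equally many positive and negative values. On $\mathcal B$, a permutation-invariant estimator returns the same value for the sample and for its negative. Its probabilities of erring by at least $\Delta$ under $f$ and under $-f$ therefore sum to at least $\mathbb P(\mathcal B)$. So it suffices to prove

$$\mathbb P(\mathcal B)\ge e^{-(1+o(1))nt'}. \tag{20}$$

Since $\pi\ge\nu/N$ and $N\to1$, we may start the chain from $\nu$.

Let $D$ be the product of the sign and the length of a run. For $0<y<\log(1/\lambda)$, put $G=(e^y-\lambda)/(1-\lambda e^y)$. Summing the geometric series gives

$$\mathbb Ee^{-yD}=1+\frac c{J_+}\big(G^{-1}-1+\omega(G-1)\big).$$

This is minimized at $G=1+a$, where it equals $1-t'$. The minimizing $y$ does not depend on $n$. Under the law tilted by $e^{-yD}$, the variable $D$ has mean zero and variance $O(c)$, and the mean run length is $1+O(c)$.

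Fix $\eta\in(0,1/2)$ and consider the first $\lfloor(1-2\eta)n\rfloor$ runs. Let $d$ be the sum of their signed lengths. Let $\mathcal A$ be the event that $|d|\le c_2\sqrt{nc}$ and that their total length is at most $(1-\eta)n$.

For a large constant $c_2$, the inequalities of Chebyshev and Markov show that $\mathcal A$ eventually has tilted probability at least $1/2$. Undoing the tilt,

$$\mathbb P(\mathcal A)\ge\tfrac12(1-t')^ne^{-yc_2\sqrt{nc}} .$$

On $\mathcal A$, between $\eta n$ and $2\eta n+1$ time steps remain. If $d\ne0$, fill them with zero runs and exactly one run of signed length $-d$. That run has at least $\eta n/2$ possible positions, so this has conditional probability at least

$$\tfrac12\eta n\,c\,\omega\gamma^2\lambda^{|d|}\,(1-2c)^{2\eta n+1}\ge e^{-(4\eta+o(1))nc}.$$

If $d=0$, use zero runs only, which gives the same final bound. In both cases $\mathcal B$ occurs.

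Since $c\asymp t'$ and $\eta$ is arbitrary, (20) follows. Taking the supremum over $a$ and letting $\xi\downarrow0$ completes the proof. □

### Proof of Proposition 5.1

Let $e(y)$ be the failure probability of the estimator when the first retained state is $y$. Then $0\le e\le1$ and $\mathbb Ee\le\delta$, so $\|e\|\le\sqrt\delta$.

The first retained state has density $1+(P^*)^{n_0}(\phi-1)$ with respect to $\pi$. By the Cauchy–Schwarz inequality, the failure probability is at most

$$\delta+\lambda^{n_0}\chi\sqrt\delta\le\delta+e^{-\gamma n_0}\chi\sqrt\delta\le2\delta .\qquad\square$$
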